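# A Sharp Speed-Uniform No-Spin Condition for Angle-Based Formation Tracking of Underactuated Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formation controllers for underactuated surface vessels often regulate a *hand point* ahead of each vessel and leave the heading free. This paper asks how large a sway disturbance can be before a hull spins indefinitely about its hand point, although the formation itself is tracked. We consider vessels with linear damping, sway inertia larger than surge inertia, and a hand point sufficiently far forward. The leaders move at a constant velocity of magnitude $V>0$. For every controller that makes the hand velocity converge to the leaders' velocity, we prove that the unwrapped heading stays bounded under every time-varying sway force of amplitude below $\Gamma d_{22}V$. Here $d_{22}$ is the sway damping, and $\Gamma$ is an explicit constant of the vessel, equal to $\sqrt{1-(m_{11}/m_{22})^2}$ for diagonal inertia and damping. No larger constant is valid at all speeds. The proof also shows that Richman's 1954 approximation for the pull-in range of a sinusoidal phase-locked loop with a lead–lag filter is a rigorous lower bound at every loop gain.

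## I. INTRODUCTION

Angle constraints are a convenient way to specify a formation, since they are unaffected by translation, rotation and scaling [1]. Applying them to surface vessels is complicated by the absence of a sway actuator. A common remedy is to control a hand point on the longitudinal axis, whose acceleration can be assigned freely. The heading then becomes an internal state. For a single vehicle in a constant current, [2] proved boundedness of the internal states and almost global stability of straight-line motion. Hand points were used for bearing-based formations in [3].

Recently, Le-Phan, Fan, Nguyen and Xie [4] designed angle-based tracking laws that reject bounded disturbances at the hand points. Following [3], they observe that the body velocities stay bounded when the leaders are slow enough. Bounded velocities, however, do not prevent a hull from turning around its hand point forever. Once the formation is reached, the only disturbance that affects the heading is the sway force, which is set to zero in the simulations of [4].

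As shown below, the heading obeys a perturbed form of

$$\varphi''+(a+b\cos\varphi)\varphi'+\sin\varphi=\gamma. \tag{1}$$

The product $ab$ is a constant of the vessel, while $b$ ranges over $(0,\infty)$ with the speed. Equation (1) also describes Josephson junctions and phase-locked loops (PLLs) with a lead–lag filter. Its limit cycles were studied in [5], [6]. By treating the filter state as constant over each revolution, Richman [7] found that rotation sets in at approximately $\gamma=\sqrt{ab(2-ab)}$ when $ab<1$. That approximation is justified only for large $b$. The rigorous gain-independent estimates known to us come from Lyapunov functions [8], [9] and are substantially smaller. Simulation can also mislead, because the first rotation may be a hidden oscillation [10].

This paper makes two contributions.

1. We prove that Richman's value is a true lower bound on the rotation threshold of (1) for *every* $b>0$ (Theorem 1). We have not found this result in the literature. The proof deforms a hypothetical rotation along a particular curve of parameters, using a sum-of-squares identity, until it reaches a region where no rotation exists.
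2. For the vessel model of [4], under Assumptions 1 and 2 below, we determine the largest speed-independent constant $\Gamma$ for which sway forces of amplitude below $\Gamma d_{22}V$ cannot cause unbounded turning (Theorem 2). This covers all initial conditions and all time variations of the force. For a given disturbance, it prescribes a *minimum* speed for the leaders.

Section II states the model and the problem. Section III contains the results and their proofs. Section IV evaluates the bounds on examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathcal R(\psi)$ is the planar rotation through $\psi$. Angles are real numbers and are not reduced modulo $2\pi$. A subscript $\varphi$ denotes differentiation with respect to $\varphi$. Trajectories are locally absolutely continuous, and equations containing disturbances hold almost everywhere. For $\rho>0$, let

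$$\Gamma(\rho)=\begin{cases}\sqrt{\rho(2-\rho)},&\rho<1,\\ 1,&\rho\ge1.\end{cases}$$

### A. Vessel Model and Hand Point

Each follower is described by the surge–sway–yaw model with linear damping used in [4]. The analysis applies to each follower separately, so the agent index is dropped. The fleet may be heterogeneous.

Let $\mathbf p$ be the position, $\psi$ the heading, $(u,v)$ the body velocity and $r=\dot\psi$ the yaw rate. The surge and yaw equations contain the control inputs. We need only the unactuated sway equation

$$m_{22}\dot v+m_{23}\dot r+m_{11}ur+d_{22}v+d_{23}r=w_v(t), \tag{2}$$

where $w_v$ is bounded and measurable. The hand point $\mathbf h=\mathbf p+l[\cos\psi,\sin\psi]^\top$, with $l>0$, satisfies

$$\mathcal R^\top(\psi)\dot{\mathbf h}=[u,\;v+lr]^\top. \tag{3}$$

**Assumption 1.** $m_{22}>m_{11}>0$, $d_{22}>0$, and $l>\max\{m_{23}/m_{22},\,d_{23}/d_{22}\}$.

The condition on $l$ is the one in [4, Remark 1], and $m_{22}>m_{11}$ is typical of slender hulls. The following constants are then positive:

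$$J=m_{22}l-m_{23},\quad B=d_{22}l-d_{23},\quad \mu=m_{22}-m_{11},\quad \rho=\frac{\mu B}{Jd_{22}}. \tag{4}$$

### B. Formation Tracking and Problem Formulation

In [4], the desired hand points form a triangularly angle rigid configuration, and at least two leaders move at a common constant velocity $\mathbf v_0$. Every desired hand point therefore moves at $\mathbf v_0$. We use only one property of the controller.

**Assumption 2.** $V=\|\mathbf v_0\|>0$, and $\dot{\mathbf h}(t)\to\mathbf v_0$ as $t\to\infty$.

**Remark 1.** For the first control law of [4], the proof of Theorem 1 there gives $\|\dot{\mathbf h}-\mathbf v_0\|\le C_1\exp(-C_2t)$ with $C_2>0$. Once the initial hand positions and velocities are given, these constants do not depend on the initial headings or yaw rates. The law must be understood as cancelling the full drift in

$$\mathcal R^\top\ddot{\mathbf h}=[\dot u-r(v+lr),\;\dot v+l\dot r+ur]^\top.$$

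The terms $-rv$ and $ur$ are absent from the expression printed in [4].

**Definition 1.** A trajectory is *spin-free* if $\psi:[0,\infty)\to\mathbb R$ is bounded.

**Problem 1.** Under Assumptions 1 and 2, find the largest constant $\Gamma$ such that, at every speed $V$, all trajectories with $\sup_t|w_v(t)|<\Gamma d_{22}V$ are spin-free.

We use the stable manifold theorem with parameters: the local stable and unstable curves of a hyperbolic saddle of a smooth family of planar vector fields are smooth, jointly in the point and the parameters.

## III. MAIN RESULTS

### A. Heading Dynamics

Let $\varphi$ be the heading measured from the direction of $\mathbf v_0$, and let $\mathbf e=[e_u,e_v]^\top=\mathcal R^\top(\psi)(\dot{\mathbf h}-\mathbf v_0)$. By (3),

$$u=V\cos\varphi+e_u,\qquad v=-V\sin\varphi+e_v-lr.$$

Substituting into (2) gives

$$\frac{d}{dt}(Jr-m_{22}e_v)=-(B+\mu V\cos\varphi)r-d_{22}V\sin\varphi-w_v+m_{11}e_ur+d_{22}e_v.$$

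Put $\Omega=\sqrt{d_{22}V/J}$ and $y=(r-m_{22}e_v/J)/\Omega$. With a prime denoting differentiation with respect to $\tau=\Omega t$, we obtain

$$\varphi'=y+\delta_1,\qquad y'=-(a+b\cos\varphi)y-\sin\varphi+g+\delta_2, \tag{5}$$

where

$$a=\frac{B}{J\Omega},\qquad b=\mu\sqrt{\frac{V}{Jd_{22}}},\qquad ab=\rho,\qquad g=-\frac{w_v}{d_{22}V}. \tag{6}$$

The perturbations satisfy

$$|\delta_1|+|\delta_2|\le C\|\mathbf e\|(1+|y|), \tag{7}$$

where $C$ depends only on the vessel, on $V$, and on an upper bound for $\|\mathbf e\|$.

**Lemma 1.** Under Assumptions 1 and 2, the signals $y,u,v,r$ are bounded, and $\delta_1,\delta_2\to0$.

*Proof.* The variable $z=y+b\sin\varphi$ satisfies

$$z'=-az+(\rho-1)\sin\varphi+g+\delta_2+b\delta_1\cos\varphi. \tag{8}$$

By (7), the right side grows at most linearly in $z$. Since $\mathbf e\to\mathbf 0$, we eventually have $|z|'\le-\frac a2|z|+\text{const}$. Hence $z$ is bounded, and all the claims follow. ∎

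Thus boundedness of the velocities needs no restriction on the speed. The remaining question concerns $\varphi$.

### B. Constant Disturbances

For $\mathbf e\equiv\mathbf 0$ and $g\equiv\gamma$, system (5) is equation (1). Throughout this subsection, $a,b>0$ and $0<\gamma<1$. Write

$$\alpha=\arcsin\gamma,\qquad \kappa=\sqrt{1-\gamma^2},\qquad \varphi_\pm=\pm\pi-\alpha .$$

The points $(\varphi_\pm,0)$ are consecutive saddles. Orbits in $y>0$ are graphs satisfying

$$(y^2/2)_\varphi=\gamma-\sin\varphi-(a+b\cos\varphi)y. \tag{9}$$

We use three terms.

- An *arc* is a function $y\ge0$ on an interval such that $y^2$ is $C^1$ and (9) holds.
- A *loop* is a $2\pi$-periodic arc.
- A *gaining arc* is a positive arc on some interval $[\varphi_0,\varphi_0+2\pi]$ with $y(\varphi_0+2\pi)>y(\varphi_0)$.

Let $y^u$ be the unstable separatrix leaving $(\varphi_-,0)$ to the right. Let $y^s$ be the stable separatrix entering $(\varphi_+,0)$ from the left. Each is continued for as long as it is positive.

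An arc cannot be continued to the right from a zero in $[\alpha,\varphi_+)$, since the right side of (9) would be negative just after that zero. It cannot be continued to the left from a zero in $(\varphi_-,\alpha)$, since the right side is positive there. Hence a loop is either positive or a *saddle connection*, meaning $y^u=y^s$ on $(\varphi_-,\varphi_+)$.

The next lemma collects standard phase-plane facts.

**Lemma 2.**

(a) The set of parameters $(a,b,\gamma)$ with a loop is closed in $(0,\infty)^2\times(0,1)$. The set with a gaining arc is open.

(b) If there is a gaining arc, there is a positive loop.

(c) If $y^u>y^s$ at an angle where both are defined, there is a gaining arc.

(d) If there is a saddle connection and $a<b\kappa$, there is a gaining arc.

*Proof.* An arc starting at a large height $\eta$ changes by $-2\pi a+O(1/\eta)$ over one period. This estimate is uniform in the starting angle and locally uniform in the parameters.

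(a) By this estimate, loops are locally uniformly bounded, and by (9) their squares are equi-Lipschitz. The Arzelà–Ascoli theorem and the integral form of (9) give closedness. Openness follows from continuous dependence.

(b) Distinct positive arcs do not cross, so the return map is defined and continuous at all heights above the gaining arc. Its displacement is positive on that arc and negative at large heights. It therefore has a fixed point.

(c) The arc $y^u$ stays above $y^s$. Only one orbit enters the saddle from $y>0$, so $y^u(\varphi_+)>0=y^u(\varphi_-)$. Shifting $[\varphi_-,\varphi_+]$ slightly to the right gives a gaining arc.

(d) The arc with $y(\varphi_-)=\eta>0$ lies above the connection and reaches $\varphi_+$ at a height $P(\eta)>0$. Regarding (9) as an equation for $y^2$ gives

$$\frac{d(P^2)}{d(\eta^2)}=\exp\Big(-\int_{\varphi_-}^{\varphi_+}\frac{a+b\cos\varphi}{y}\,d\varphi\Big).$$

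Near both endpoints the numerator is close to $a-b\kappa<0$. Away from them, $y$ is bounded below by the connection. The time $\int d\varphi/y$ spent near $\varphi_-$ tends to infinity as $\eta\to0$. Hence the derivative tends to $+\infty$, and $P(\eta)>\eta$ for small $\eta$. ∎

We now replace $(a,b,\gamma)$ by the equivalent parameters $(\varepsilon,k,\gamma)$, where

$$\varepsilon=\gamma/b^2>0,\qquad k=1-\rho=1-ab<1.$$

Multiply time by $b/\gamma$. For the rest of this subsection, a dot denotes the derivative in this new time and $y=\dot\varphi$. This only multiplies arcs by a positive constant. With $s=\sin\varphi$, $c=\cos\varphi$ and $\lambda=a/b$, equation (1) becomes

$$\dot\varphi=y,\qquad \dot y=\varepsilon N-Dy, \tag{10}$$

where

$$N=\gamma(\gamma-s),\qquad D=\varepsilon\rho+\gamma c=\gamma(\lambda+c).$$

The variable $Y=y-N$ satisfies $\dot Y=\varepsilon(ky-Y)$. Along positive arcs, therefore,

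$$Y_\varphi=\varepsilon\Big(k-\frac{Y}{Y+N}\Big). \tag{11}$$

For any function $f$ evaluated along (10), define $\mathcal Lf=\dot f+Df$. The following identity is the key step.

**Lemma 3.** Let $\sigma=\min\{\lambda,\kappa\}$, $\nu=\max\{\lambda,\kappa\}$, and

$$Q=ky^2-\frac{\kappa^2}{\gamma}Y(2\gamma-s),\qquad f=\frac{(Y+\kappa\nu)y}{\varepsilon}+2\sigma(s-\gamma)-\frac{\kappa^2}{\gamma}(c+\sigma).$$

Then

$$Q-\mathcal Lf=(Y-\kappa^2-\sigma c)^2+\sigma^2(s-\gamma)^2+\kappa(\lambda-\sigma)(1-\gamma s+\kappa c). \tag{12}$$

The right side is nonnegative, and it is positive whenever $s\ne\gamma$.

*Proof.* From (10) and $1-\gamma s=\kappa^2+N$, we compute

$$\begin{aligned}
\mathcal Ly&=\varepsilon N,\\
\mathcal L(yY)&=\varepsilon(ky^2-Y^2),\\
\mathcal L(s-\gamma)&=Yc-\lambda N,\\
\mathcal L(c+\sigma)&=-Ys+\gamma\big(\kappa^2+N+(\lambda+\sigma)c+\sigma\lambda\big).
\end{aligned}$$

Consequently,

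$$Q-\mathcal Lf=Y^2-2Y(\kappa^2+\sigma c)+\kappa^2\big(\kappa^2+(\lambda+\sigma)c+\sigma\lambda\big)+(2\sigma\lambda+\kappa^2-\kappa\nu)N.$$

Complete the square in $Y$ and use $c^2=\kappa^2+2N-(s-\gamma)^2$. The result is

$$(Y-\kappa^2-\sigma c)^2+\sigma^2(s-\gamma)^2+\kappa^2(\lambda-\sigma)(c+\sigma)+\big(2\sigma(\lambda-\sigma)+\kappa^2-\kappa\nu\big)N.$$

If $\lambda\le\kappa$, the last two terms vanish. If $\lambda>\kappa$, their sum is $\kappa(\lambda-\kappa)(\kappa c+\kappa^2+N)$. This proves (12). Finally, $\gamma s-\kappa c\le1$ because $\gamma^2+\kappa^2=1$. ∎

Up to a negative factor, $Q$ is the derivative of the right side of (11) along the parameter curves on which $\varepsilon$ and $k/\kappa$ are constant. This gives a monotonicity property.

**Lemma 4.** Fix $\varepsilon>0$ and $\theta\le1$, and consider the family

$$k=\theta\sqrt{1-\gamma^2},\qquad 0<\gamma<1. \tag{13}$$

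If there is a loop at $\gamma_0$, then there is a gaining arc for every $\gamma<\gamma_0$ sufficiently close to $\gamma_0$.

*Proof.* Let $Y(\varphi;\gamma)$ be a smooth family of solutions of (11) that follows the loop when $\gamma=\gamma_0$. Put $\xi=\partial_\gamma Y|_{\gamma_0}$. Since $dk/d\gamma=-\gamma k/\kappa^2$ and $\partial_\gamma N=2\gamma-s$, differentiating (11) gives

$$y^2\xi_\varphi+\varepsilon N\xi=-\frac{\varepsilon\gamma}{\kappa^2}Q.$$

The left side equals $\mathcal L(y\xi)$. Define

$$Z=f+\frac{\kappa^2}{\varepsilon\gamma}\,y\xi,$$

and let $\chi>0$ solve $\dot\chi=D\chi$ along the loop. This is the usual weight in the Melnikov and rotated-vector-field methods [11]. The time derivative of $\chi Z$ is $-\chi(Q-\mathcal Lf)$. By Lemma 3,

$$\chi Z\ \text{ is strictly decreasing along the loop.} \tag{14}$$

We distinguish three cases.

*Case 1: the loop is positive.* Choose $Y(0;\gamma)$ affine in $\gamma$, with slope such that $Z=0$ at $\varphi=0$. By (14), $Z<0$ at $\varphi=2\pi$. Since $f$ and $y$ are periodic on the loop, $\xi(2\pi)<\xi(0)$. The displacement $y(2\pi)-y(0)=Y(2\pi)-Y(0)$ thus vanishes at $\gamma_0$ and has a negative derivative there. It is positive for slightly smaller $\gamma$.

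*Case 2: the loop is a saddle connection and $\lambda<\kappa$.* Lemma 2(d) gives a gaining arc at $\gamma_0$. It persists by Lemma 2(a).

*Case 3: the loop is a saddle connection and $\lambda\ge\kappa$.* Here $\sigma=\kappa$. Hence $f$ vanishes at the saddles, where $y=0$, $s=\gamma$ and $c=-\kappa$.

Apply the construction to the two families $y^u$ and $y^s$, obtaining $\xi^u,Z^u$ and $\xi^s,Z^s$. Let $\zeta_-<0<\zeta_+$ be the eigenvalues at the saddles. The eigenvectors $(1,\zeta_\pm)$ are not vertical, so the local separatrices are graphs that are smooth in $(\varphi,\gamma)$. Therefore $\xi^u$ and $\xi^s$ are bounded near their respective saddles. It follows that $|Z^u|$ and $|Z^s|$ are at most a constant times the distance to those saddles.

At both ends of the connection, $D$ converges exponentially to $-(\zeta_++\zeta_-)$. Writing $t$ for the time of (10), we obtain

$$\chi Z^u=O\big(\exp(-\zeta_-t)\big)\to0\quad(t\to-\infty),\qquad \chi Z^s=O\big(\exp(-\zeta_+t)\big)\to0\quad(t\to+\infty).$$

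By (14), $Z^u<0<Z^s$ at $\varphi=0$, so $\xi^u(0)<\xi^s(0)$. Thus $y^u(0)>y^s(0)$ for $\gamma$ slightly below $\gamma_0$, and Lemma 2(c) applies. ∎

**Theorem 1.** Let $0<\gamma<1$ and $\rho>0$.

(i) If $\gamma\le\Gamma(\rho)$, then (1) has no loop for any $a,b>0$ with $ab=\rho$.

(ii) If $\gamma>\Gamma(\rho)$, then (1) with $a=\rho/b$ has a positive loop for all sufficiently large $b$.

*Proof.* The inequality $\gamma\le\Gamma(\rho)$ is equivalent to $k\le\kappa$.

(i) Suppose that there is a loop with $k\le\kappa$. By Lemma 4, there is a gaining arc at a nearby parameter with the same ratio $k/\kappa$. By Lemma 2(a), this arc persists when $k$ is slightly decreased, and Lemma 2(b) then gives a loop. We may therefore assume that a loop exists at some $\gamma_1$ on a curve (13) with $\theta<1$. On this curve, $\varepsilon$ is fixed and

$$\rho\ge\rho_0:=\min\{1,1-\theta\}>0.$$

We claim that the curve carries no loop for small $\gamma$. Let $\gamma\le\min\{1/4,\varepsilon\rho_0/2\}$, so that $D\ge\varepsilon\rho_0/2$. A loop satisfies $(y^2/2)_\varphi=\varepsilon N-Dy$. Integration over one period gives $\int_0^{2\pi}Dy\,d\varphi=2\pi\varepsilon\gamma^2$, and so

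$$\int_0^{2\pi}y\,d\varphi\le\frac{4\pi\gamma^2}{\rho_0}.$$

On $[\pi/6,5\pi/6]$ we have $(y^2/2)_\varphi\le-\varepsilon\gamma/4$. Hence $y^2\ge\pi\varepsilon\gamma/6$ on $[\pi/6,\pi/2]$, and

$$\int_0^{2\pi}y\,d\varphi\ge\frac\pi3\sqrt{\frac{\pi\varepsilon\gamma}{6}}.$$

These two bounds are incompatible for small $\gamma$, which proves the claim.

By the claim and Lemma 2(a), there is a smallest $\gamma\in(0,\gamma_1]$ at which the curve carries a loop. Lemmas 4 and 2(b) produce a loop at a still smaller value, a contradiction.

(ii) This is Richman's averaging calculation [7]. Fix $\gamma$ and $k>\kappa$, and let $\varepsilon=\gamma/b^2\to0$. For $\varepsilon=0$, equation (11) has the solution $Y\equiv\kappa^2$, on which $y=1-\gamma\sin\varphi>0$. By smooth dependence on $\varepsilon$, the solution with $Y(0)=\kappa^2$ satisfies

$$Y(2\pi)-Y(0)=\varepsilon\int_0^{2\pi}\Big(k-\frac{\kappa^2}{1-\gamma\sin\varphi}\Big)d\varphi+O(\varepsilon^2)=2\pi\varepsilon(k-\kappa)+O(\varepsilon^2).$$

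For small $\varepsilon$ this gives a gaining arc, and Lemma 2(b) completes the proof. ∎

### C. Time-Varying Disturbances

We now return to the vessel and to the scaling of (5).

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\rho$ be given by (4).

(i) Suppose that $W=\limsup_{t\to\infty}|w_v(t)|$ satisfies

$$W\le\Gamma(\rho)\,d_{22}V, \tag{15}$$

with strict inequality if $\rho\ge1$. Then the trajectory is spin-free, whatever its initial condition.

(ii) For each $\gamma>\Gamma(\rho)$ there is a number $b_0=b_0(\rho,\gamma)$ with the following property. Suppose that $\mu^2V\ge b_0^2Jd_{22}$ and $w_v\equiv-\gamma d_{22}V$. Let $\beta(t)\ge0$ be bounded and tend to zero. Then there is $r^*$ such that every trajectory with $\|\dot{\mathbf h}(t)-\mathbf v_0\|\le\beta(t)$ and $r(0)\ge r^*$ satisfies $\liminf_{t\to\infty}r(t)>0$.

In particular, $\Gamma(\rho)$ is the solution of Problem 1.

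*Proof.* For (i), we first construct a barrier curve and then show that the trajectory cannot cross it. By Theorem 1(i) and Lemma 2(a), there is $\bar\gamma\in(0,1)$ with $\bar\gamma>\limsup|g|$ for which (1) has no loop. By Lemma 2(b), it has no gaining arc either. Let $S=y^s$ be the stable separatrix for $\bar\gamma$.

*Step 1: $S$ is positive on $(-\infty,\varphi_+)$ and tends to infinity as $\varphi\to-\infty$.* The slope of an arc is bounded where $y\ge1$, so $S$ cannot blow up at a finite angle. Suppose that $S$, continued to the left, first vanishes at $\varphi^*$. There are three possibilities.

- If $\varphi^*>\varphi_-$, then $\varphi^*<\alpha$ by the observations following (9). Since $y^u>0$ on $(\varphi_-,\alpha)$, we have $y^u>S$ just to the right of $\varphi^*$. Lemma 2(c) gives a gaining arc.
- If $\varphi^*=\varphi_-$, then $S$ is a saddle connection.
- If $\varphi^*<\varphi_-$, then $S$ is a gaining arc on a period starting just to the right of $\varphi^*$.

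All three are excluded, so $S>0$ on $(-\infty,\varphi_+)$.

Since there is no gaining arc and no loop, the sequence $S(-2\pi j)$, $j\ge0$, is strictly increasing. If its limit were finite, a subsequence of the translates $S(\cdot-2\pi j)$ would converge on $[0,2\pi]$ to an arc with equal end values, giving a loop. The sequence therefore diverges, and the slope bound yields $S\to\infty$.

*Step 2: confinement.* Extend $S$ smoothly through the saddle, along the stable curve, to an angle $\bar\varphi>\varphi_+$ with $S(\bar\varphi)<0$. Define

$$\mathcal U=\{(\varphi,y):\ \varphi<\bar\varphi,\ y<S(\varphi)\}.$$

Along (5),

$$(y-S)'=g-\bar\gamma+\delta_2-S_\varphi\delta_1-(a+b\cos\varphi+S_\varphi)(y-S). \tag{16}$$

By Lemma 1, $y$ is bounded. By Step 1, the trajectory can therefore approach only a compact part of the graph of $S$, on which $S_\varphi$ is bounded. Since $\delta_1,\delta_2\to0$, there is $\tau_0$ such that the following hold for $\tau\ge\tau_0$:

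- the right side of (16) is negative near this part of the graph;
- $\varphi'=y+\delta_1<0$ near the remaining boundary $\{\varphi=\bar\varphi,\ y\le S(\bar\varphi)\}$.

Hence the trajectory cannot leave $\mathcal U$ after $\tau_0$. By periodicity, the same $\tau_0$ works for every translate $\mathcal U+(2\pi j,0)$. These translates cover the plane by Step 1, so one of them contains the state at time $\tau_0$. Thus $\varphi$ is bounded above. Changing the signs of $\varphi,y,g,\delta_1,\delta_2$ preserves (5), so $\varphi$ is also bounded below.

For (ii), we use a positive $2\pi$-periodic function $R$ satisfying

$$RR_\varphi+(a+b\cos\varphi)R+\sin\varphi<\gamma. \tag{17}$$

If $\gamma>1$, a small constant will do for every $b$. Otherwise, choose $\bar\gamma\in(\Gamma(\rho),\gamma)$, and take the positive loop that Theorem 1(ii) provides for $\bar\gamma$ and $b\ge b_0$. By (6), the condition $b\ge b_0$ is the stated condition on $V$.

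By (7) and (17), there is $\tau_0$, common to all the trajectories considered, such that $(y-R)'>0$ near the graph of $R$ for $\tau\ge\tau_0$. On $[0,\tau_0]$, equation (8) gives $|z'|\le C'(1+|z|)$ with a common constant $C'$. Hence $y(\tau_0)>\max R$ if $r(0)$ is large enough. Then $y>R(\varphi)$ at all later times, and $\liminf r\ge\Omega\min R>0$. ∎

**Remark 2 (Spinning in exact formation).** By Remark 1, part (ii) applies to the first control law of [4]. It also allows $\beta\equiv0$, so a hull can spin while the hand points satisfy every angle constraint at all times. For $\Gamma(\rho)<\gamma<1$, this motion coexists with the exponentially stable steady heading $\varphi=\alpha$. Linearization about the steady heading cannot detect it.

**Remark 3 (Choice of speed and hand point).** If follower $i$ has $|w_{v,i}|\le W_i$, then all followers are spin-free whenever

$$V>\max_i\frac{W_i}{d_{22,i}\,\Gamma(\rho_i)}.$$

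If $m_{23}=d_{23}=0$, then $\rho=1-m_{11}/m_{22}$ does not depend on $l$, while $b\to\infty$ as $l\to0$. For such a vessel, the bound is also sharp at each *fixed* speed when $l$ is allowed to vary. All trajectories with $|w_v|\le W$ are spin-free for every $l>0$ if and only if

$$W\le d_{22}V\sqrt{1-(m_{11}/m_{22})^2}.$$

The same argument bounds the pull-in range of a PLL.

**Corollary 1.** Let $K,\tau_1,\tau_2>0$ and $\rho=\tau_2/(\tau_1+\tau_2)$. Consider the PLL

$$(\tau_1+\tau_2)\ddot\varphi+(1+K\tau_2\cos\varphi)\dot\varphi+K\sin\varphi=\omega.$$

If $|\omega|\le K\sqrt{2\rho-\rho^2}$, every solution converges to an equilibrium. For given $\tau_1,\tau_2$, no larger multiple of $K$ has this property for all $K$.

*Proof.* Rescaling time gives (1) with

$$a=\frac1{\sqrt{K(\tau_1+\tau_2)}},\qquad b=\frac\rho a,\qquad \gamma=\frac\omega K.$$

The proofs of Lemma 1 and Theorem 2(i), applied to (5) with $\delta_1=\delta_2=0$ and $g\equiv\gamma$, show that $(\varphi,y)$ is bounded in $\mathbb R^2$. The classical Lur'e-type function

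$$E=\tfrac12\big(y+b(\sin\varphi-\gamma)\big)^2-(1+\rho)(\cos\varphi+\gamma\varphi)$$

satisfies $E'=-ay^2-b(\sin\varphi-\gamma)^2$. The equilibria are isolated, so LaSalle's principle gives convergence to one of them. Optimality follows from Theorem 1(ii), since $b\to\infty$ as $K\to\infty$. ∎

## IV. NUMERICAL EXAMPLES

The values below are evaluations of closed-form conditions. No new simulations are reported.

We first compare Theorem 1 with the Lyapunov criterion of [8], [9]. For a sinusoidal characteristic and $\rho<1$, condition (6) of [9] reads

$$\frac{\pi\gamma}{2\big(\sqrt{1-\gamma^2}+\gamma\arcsin\gamma\big)}<\frac{2\sqrt\rho}{1+\sqrt\rho}.$$

The resulting limits on $\gamma$ are as follows.

| $\rho$ | $\rho\to0$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|
| Lyapunov criterion | $1.27\sqrt\rho$ | 0.32 | 0.51 | 0.64 |
| Theorem 1 | $1.41\sqrt\rho$ | 0.44 | 0.71 | 0.87 |

For the PLL with $\tau_1=0.0448$, $\tau_2=0.0185$ and $K=250$, Corollary 1 guarantees locking for $|\omega|\le176.6$. The Lyapunov criterion gives about $126$. A non-locking oscillation was found numerically for this loop at $\omega=178.9$ [10], so the new bound is within about 1.3% of the true threshold.

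Next, consider the vessels simulated in [4]. In SI units, their parameters are $m_{11}=220$, $m_{22}=295$, $m_{23}=3$, $d_{22}=105$, $d_{23}=-25$ and $l=1.4$. Hence

$$J=410,\qquad B=172,\qquad \mu=75,\qquad \rho\approx0.300,\qquad \Gamma(\rho)\approx0.714.$$

Condition (15) allows about $74.9$ N of sway force per m/s of leader speed. At $\mathbf v_0=[0.4,0.1]^\top$, this is $30.9$ N. At this low speed $b\approx0.23$, so the bound is not claimed to be attained.

Suppose that the surge disturbance of [4], namely $50+30\sin2t+30\sin10t$ N, also acts in sway, and that Assumption 2 holds. Its mean exceeds $d_{22}V\approx43.3$ N. Equation (8) can be written as $z'=-a\varphi'-\sin\varphi+g+o(1)$, with $z$ bounded. Integrating it shows that $\varphi\to-\infty$, so every follower spins indefinitely. If the leaders instead travel at $1.47$ m/s or faster, Theorem 2(i) with $W=110$ N shows that every follower is spin-free.

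## V. CONCLUSION

Exact tracking by the hand points does not prevent the hulls from spinning. For linearly damped vessels satisfying Assumption 1, with leaders at constant nonzero velocity, we have found the largest multiple of $d_{22}V$ below which no sway disturbance can cause unbounded turning at any speed. The result holds for every controller under which the hand velocities converge to the leaders' velocity. It rests on a proof that Richman's approximation is a lower bound at every gain.

For a given speed and hand point, the true threshold may exceed (15), and we do not give a formula for it. Other open directions include quadratic damping, disturbances fixed in the inertial frame, and leaders that rotate or scale the formation.
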